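# THE SEQUENTIAL DISCREPANCY PRINCIPLE WITHOUT A SAFETY MARGIN: A SMOOTHNESS CRITERION AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the sequential discrepancy principle for Tikhonov regularization uses a fixed safety factor $\tau>1$, whereas the continuous principle also admits $\tau=1$. We determine when the margin can be removed. We consider linear equations on the dual of a separable Banach space, with a finite, convex, coercive and weak\* lower semicontinuous penalty which is not globally minimal at the solution. With $\tau=1$, the sequential principle converges for all weak\*-to-weak continuous operators and all geometric grids if and only if the penalty is asymptotically smooth at the solution. For Gâteaux differentiable penalties on reflexive spaces this means Fréchet differentiability. For $\ell^1$-regularization with a squared Hilbert space misfit we prove lower bounds for every injective weak\*-to-weak continuous operator. Any prescribed $\tau(\delta)\to1$ leads to blow-up for a residual set of solutions. At each non-zero sparse solution, the choice $\tau=1+\delta^\nu$ with $\nu>0$ converges exactly if $\nu<2$.

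*2020 Mathematics Subject Classification.* 65J20, 47A52, 46B20.

*Key words and phrases.* Tikhonov regularization, sequential discrepancy principle, safety factor, asymptotic smoothness, sparsity, lower bounds.

## 1. Introduction

We ask how close to the noise level the discrepancy principle may be pushed when the regularization parameter is taken from a geometric grid. The model is a linear equation

$$Ax=y^\dagger \tag{1.1}$$

between real Banach spaces $X$ and $Y$, with data satisfying

$$\|y^\delta-y^\dagger\|\le\delta. \tag{1.2}$$

For a convex penalty $\mathcal R$ and an exponent $1\le p<\infty$, the regularized solutions $x_\alpha^\delta$ minimize

$$J_\alpha(x)=\|Ax-y^\delta\|^p+\alpha\mathcal R(x). \tag{1.3}$$

The continuous discrepancy principle selects $\alpha$ such that

$$\tau_1\delta\le\|Ax_\alpha^\delta-y^\delta\|\le\tau_2\delta. \tag{1.4}$$

It yields convergence for $1\le\tau_1\le\tau_2$, see [3, 5]. The *sequential discrepancy principle* (SDP) takes instead the largest member of a geometric grid for which the discrepancy is at most $\tau\delta$. Anzengruber, Hofmann and Mathé [1, Theorem 1] proved, also for non-linear equations, that this choice satisfies

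$$\alpha\to0\quad\text{and}\quad\delta^p/\alpha\to0\qquad\text{as }\delta\to0, \tag{1.5}$$

provided that the data are compatible and exact penalization is excluded. Convergence follows from (1.5). Rates are given in [7], sparsity penalties are treated in [2], and saturation in Hilbert spaces is proved in [8].

The theorem in [1] requires a fixed $\tau>1$. The same distinction appears in [8], where the continuous rule is formulated for $\tau\ge1$ and the sequential rule for $\tau>1$. For linear equations the SDP only rounds the continuous parameter down by a bounded factor, so one might expect the restriction to be technical. To our knowledge this has not been decided for general convex penalties.

We show that the answer depends on the smoothness of the penalty. Under Assumption 1 below, the SDP with $\tau=1$ converges for all operators and grids exactly if $\mathcal R$ is *asymptotically smooth* at the solution (Theorem 1). Otherwise it fails, at least on coarse grids, for a residual set of compact operators into $\ell^2$. For powers of the norm in a reflexive space with the Kadec–Klee property, the criterion holds at all non-zero solutions exactly if the *dual* space has that property as well. The continuous principle needs no such condition.

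For $\ell^1$-regularization with a squared Hilbert space misfit, the failure affects *every* injective weak\*-to-weak continuous operator (Theorem 2). Flemming and Gerth [6] showed that (1.4) with $\tau_1=1$ recovers sparse solutions with error $\mathcal O(\delta)$ for all these operators. In contrast, the worst-case error of the SDP at a non-zero sparse solution is infinite for $\tau=1$, however fine the grid. For $1<\tau\le2$ it is $\mathcal O(\delta/\sqrt{\tau-1})$, and for each operator this order is attained along a sequence $\tau_n\to1$. Moreover, no function $\tau(\delta)\to1$ gives convergence for all solutions in $\ell^1$. Hence the fixed margin in [1, Theorem 1] cannot be replaced by a vanishing one, even for a single operator of this class.

Section 2 introduces the assumptions and the smoothness condition. Section 3 contains the convergence criterion and several examples. The bounds for $\ell^1$-regularization follow in Section 4, and Section 5 supplies the remaining proofs.

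## 2. Assumptions and auxiliary results

We work in the following setting. Propositions 1–4 are proved in Section 5.

**Assumption 1.**

- **A1** *$X=Z^*$ for a separable, infinite-dimensional Banach space $Z$, which we regard as a subspace of $X^*$.*
- **A2** *$\mathcal R:X\to[0,\infty)$ is convex and weak\* lower semicontinuous, and its sublevel sets are bounded.*
- **A3** *$A:X\to Y$ is bounded, linear and weak\*-to-weak continuous, that is, $A^*Y^*\subseteq Z$.*
- **A4** *$x^\dagger$ minimizes $\mathcal R$ among the solutions of (1.1), but not over $X$.*

*Remark 1.* This covers separable reflexive spaces, where **A3** holds for all bounded operators, as well as $\ell^1$. For $p>1$ and fixed $\tau>1$, all hypotheses of [1, Theorem 1] are satisfied, by [1, Propositions 1 and 5].

We write
$$G(h):=\mathcal R(x^\dagger+h)-\mathcal R(x^\dagger),\qquad G'(d):=\lim_{s\to+0}G(sd)/s .$$
As a finite, lower semicontinuous convex function on a Banach space, $G$ is locally Lipschitz. Comparison of $x_\alpha^\delta$ with $x^\dagger$ gives

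$$\|Ax_\alpha^\delta-y^\delta\|^p+\alpha\,G(x_\alpha^\delta-x^\dagger)\le\delta^p. \tag{2.1}$$

The following standard facts can be found in [1, Sections 2 and 5].

**Facts 1.**

(a) *Minimizers of $J_\alpha$ exist. Their discrepancy is non-decreasing in $\alpha$, and their penalty is non-increasing. As $\alpha\to+0$, the discrepancy tends to the distance of $y^\delta$ from the range of $A$.*

(b) *If $\|Ax_n-y^\dagger\|\to0$ and $\limsup_n\mathcal R(x_n)\le\mathcal R(x^\dagger)$, then $\mathcal R(x_n)\to\mathcal R(x^\dagger)$. Moreover, every subsequence has a further subsequence which converges weak\* to an $\mathcal R$-minimizing solution.*

The next notion is a pointwise version, for convex functions, of the asymptotic smoothness of norms, which goes back to Milman [9].

**Definition 1.** The *profile* of a weak\* null sequence $\{h_n\}\subset X$ is
$$\gamma(t):=\limsup_{n\to\infty}G(th_n),\qquad t>0,$$
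and its *slope* is $\lim_{t\to+0}\gamma(t)/t$. We call $\mathcal R$ *asymptotically smooth at $x^\dagger$* if every weak\* null sequence has slope zero.

The quotient $\gamma(t)/t$ is non-negative by **A2**, non-decreasing by convexity, and finite for small $t$. Hence the slope exists. A positive slope is detected by approximate subgradients from the predual.

**Proposition 1.** *Let $\{h_n\}$ be weak\* null with slope $c>0$. After passing to a subsequence, there are a bounded sequence $\{\xi_n\}\subset Z$ and numbers $\varepsilon_n\to0$ such that*

$$G(h)\ge\langle\xi_n,h\rangle-\varepsilon_n\quad\text{for all }h\in X,\qquad\langle\xi_n,h_n\rangle\to c'\ge c. \tag{2.2}$$

In two important cases Definition 1 reduces to a familiar property. A space has the *Kadec–Klee property* if weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies norm convergence.

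**Proposition 2.** *Let $\mathcal R$ be Gâteaux differentiable at $x^\dagger$. Then it is asymptotically smooth there if and only if it is Fréchet differentiable at $x^\dagger$ with derivative in $Z$.*

**Proposition 3.** *Let $X$ be reflexive and $\mathcal R(x)=\|x\|^r$ with $r\ge1$. Then $\mathcal R$ is asymptotically smooth at every non-zero point if and only if $X^*$ has the Kadec–Klee property.*

These two statements are variants of classical duality results of Šmulian type, and we claim no novelty for them. For results close to Proposition 3 see [4].

Let $\mathcal A$ be the closure, in operator norm, of the finite rank operators satisfying **A3**. Its members are compact, satisfy **A3**, and map weak\* convergent sequences to norm convergent ones. If $Y$ is a Hilbert space, then $\mathcal A$ consists of all compact operators satisfying **A3**. A set is *residual* if it contains a countable intersection of dense open sets.

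**Proposition 4.** *Let $Y$ be infinite-dimensional.*

(a) *For each finite rank $B\in\mathcal A$ there are $u\in Y$ and $u^*\in Y^*$ with $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$ and $B^*u^*=0$.*

(b) *The injective operators are residual in $\mathcal A$.*

(c) *Fix $e\in Y$, $\alpha>0$ and $b\in\mathbb R$, and consider the minimizers $h$ of $\|Ah-e\|^p+\alpha G(h)$. The set of $A\in\mathcal A$ for which all minimizers satisfy $\|Ah-e\|>b$ is open. So is the set for which all minimizers satisfy $G(h)>b$.*

Finally we put

$$q_*:=\sup\{\theta\in(0,1)\mid G'(d)+\theta G'(-d)<0\text{ for some }d\in X\}. \tag{2.3}$$

By **A4** there is a descent direction, so $q_*>0$. Since $G'(d)+G'(-d)\ge0$, the inequality in (2.3) forces $G'(-d)>0$. It can therefore be satisfied for every $\theta\in(0,q_*)$. We have $q_*=1$ as soon as $\mathcal R$ has a non-zero two-sided derivative at $x^\dagger$ in one direction. This is the case under Gâteaux differentiability. It also holds for finite sums of powers of seminorms, with $d=-x^\dagger$.

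## 3. The sequential discrepancy principle and the convergence criterion

Fix $0<q<1$ and $\alpha_0>0$, and let $\Delta_q:=\{q^j\alpha_0\mid j\in\mathbb Z\}$. We use the rule from [1], but admit $\tau=1$.

**Definition 2.** Let $\tau\ge1$. The SDP *selects* $\alpha\in\Delta_q$ and the minimizer $x_\alpha^\delta$ if, for some minimizer $x^\delta_{\alpha/q}$,

$$\|Ax_\alpha^\delta-y^\delta\|\le\tau\delta<\|Ax_{\alpha/q}^\delta-y^\delta\|. \tag{3.1}$$

The *worst-case excess penalty* and the *worst-case error* are
$$\operatorname{exc}(\delta,\tau):=\sup\big(\mathcal R(x_\alpha^\delta)-\mathcal R(x^\dagger)\big)_+,\qquad\operatorname{err}(\delta,\tau):=\sup\|x_\alpha^\delta-x^\dagger\|.$$
The suprema extend over all data with (1.2) and all selected minimizers, and $\sup\emptyset=0$. Given a bounded function $\tau(\delta)\ge1$, we say that the SDP *converges* if $\operatorname{exc}(\delta,\tau(\delta))\to0$ as $\delta\to0$.

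By Fact 1(b), this is the convergence of regularized solutions asserted in [1, Theorem 1]. It is necessary for norm convergence, because $\mathcal R$ is continuous. For small $\delta$ a parameter with (3.1) exists if $\tau>1$ or if $A$ has dense range, by the argument of [1, Lemma 2]. In the remaining case, convergence refers to those data for which the rule stops. All our lower bounds use data for which it stops.

**Theorem 1.** *Let Assumption 1 hold and $1\le p<\infty$.*

(a) *If $\mathcal R$ is asymptotically smooth at $x^\dagger$, then the SDP converges for every grid and every bounded function $\tau(\delta)\ge1$.*

(b) *Suppose that $\mathcal R$ is not asymptotically smooth at $x^\dagger$, that $Y$ is infinite-dimensional, and that one of the following holds:*

- (i) *$\mathcal R$ is Gâteaux differentiable at $x^\dagger$, and $\tau(\delta)\to1$ as $\delta\to0$;*
- (ii) *the norm of $Y$ is Gâteaux differentiable off the origin, $q<q_*$, and $\tau\equiv1$.*

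*Then there is a residual set of injective operators $A\in\mathcal A$ for which, with $y^\dagger=Ax^\dagger$,*

$$\limsup_{\delta\to0}\operatorname{exc}(\delta,\tau(\delta))>0. \tag{3.2}$$

*If in addition some profile has the form $\gamma(t)=ct$ for all $t>0$, with $c>0$, then the upper limit is infinite on a residual set.*

Since $q_*>0$, parts (a) and (b)(ii) show that asymptotic smoothness is necessary and sufficient for convergence with $\tau=1$ for all operators and grids. Propositions 2 and 3 give the following special cases, in which $p$ and the grid are arbitrary but fixed.

**Corollary 1.** *Let $X$ be reflexive, $Y$ infinite-dimensional, $\mathcal R$ Gâteaux differentiable at $x^\dagger$, and $\tau(\delta)\to1$. The SDP converges for all injective compact operators $A:X\to Y$ if and only if $\mathcal R$ is Fréchet differentiable at $x^\dagger$.*

**Corollary 2.** *Let $X$ be reflexive with the Kadec–Klee property, and let $\mathcal R(x)=\|x\|^r$ with $r\ge1$. Then $\operatorname{err}(\delta,1)\to0$ for all injective compact $A:X\to\ell^2$ and all $x^\dagger\ne0$ if and only if $X^*$ has the Kadec–Klee property.*

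In Corollary 2, Fact 1(b) and the Kadec–Klee property of $X$ turn convergence into norm convergence. Theorem 1 follows from Propositions 5 and 6 below. The first rests on a comparison of neighbouring grid points.

**Lemma 1.** *Let $x$ minimize $J_\alpha$ and let $z$ minimize $J_{\alpha/q}$. Suppose that $\|Av-y^\delta\|\le\|Az-y^\delta\|$, and that $A\tilde x=(1-t)Av+tAx$ with $0<t\le1$. Then*
$$qt\,\big(\mathcal R(x)-\mathcal R(z)\big)\le\mathcal R(\tilde x)-\mathcal R(z).$$

*Proof.* Put $S=\|A\cdot-y^\delta\|^p$. Convexity gives $S(\tilde x)\le(1-t)S(z)+tS(x)$. Using the minimality of $z$ first and that of $x$ last, we obtain
$$\frac\alpha q\big(\mathcal R(\tilde x)-\mathcal R(z)\big)\ge S(z)-S(\tilde x)\ge t\big(S(z)-S(x)\big)\ge t\alpha\big(\mathcal R(x)-\mathcal R(z)\big).\qquad\square$$

**Proposition 5.** *If the SDP does not converge for some bounded function $\tau(\delta)\ge1$, then there is a weak\* null sequence with positive slope.*

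*Proof.* There are $\delta_n\to0$, data $y^{\delta_n}$, and selected $\alpha_n$ and $x_n=x^\dagger+h_n$ with $G(h_n)\ge\varepsilon>0$. By (2.1), $\alpha_n\le\delta_n^p/\varepsilon\to0$. Let $z_n$ be the minimizer for $\alpha_n/q$ in (3.1). Its discrepancy exceeds $\delta_n$, so (2.1) gives $\mathcal R(z_n)<\mathcal R(x^\dagger)$ and
$$\|Az_n-y^{\delta_n}\|^p\le\delta_n^p+\alpha_n\mathcal R(x^\dagger)/q\to0.$$
Fact 1(b) yields

$$0<\rho_n:=\mathcal R(x^\dagger)-\mathcal R(z_n)\to0. \tag{3.3}$$

Choose $r\ge1$ such that $G(h)\ge1$ for $\|h\|\ge r$. By convexity, $G(h)\ge\|h\|/r$ for these $h$. With $m_n:=\max\{1,\|h_n\|\}$ we thus have
$$G(h_n)/m_n\ge c:=\min\{1,\varepsilon\}/r.$$
Along a subsequence, $h_n/m_n$ converges weak\* to some $k$. Since $\|Ah_n\|\le(\tau(\delta_n)+1)\delta_n\to0$, we have $Ak=0$. Put $k_n:=h_n/m_n-k$.

For $0<s\le1$ we apply Lemma 1 with $v=x^\dagger$, $t=s/m_n$ and $\tilde x=x^\dagger+sk_n$. This gives
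$$qcs\le\frac{qs}{m_n}\big(\mathcal R(x_n)-\mathcal R(z_n)\big)\le G(sk_n)+\rho_n .$$
Hence the weak\* null sequence $\{k_n\}$ has slope at least $qc$. $\square$

For the converse we add one weak measurement to a finite rank operator and put all the noise into it. Concentrating the noise in a poorly resolved direction is a familiar device in saturation proofs, see [8] and the references there. Here the measurement is an approximate subgradient from Proposition 1.

**Proposition 6.** *Under the hypotheses of Theorem 1(b), let $\gamma$ be a profile with slope $c>0$. Let $q<\theta<q_*$, $t>0$ and*

$$0<\lambda<\frac{\theta ct-q\gamma(t)}{\theta-q}. \tag{3.4}$$

*Then $\limsup_{\delta\to0}\operatorname{exc}(\delta,\tau(\delta))\ge\lambda$ for a residual set of $A\in\mathcal A$.*

*Proof.* For $m\in\mathbb N$ let $U_m$ be the set of $A\in\mathcal A$ for which there are $0<\delta<1/m$, $e\in Y$ with $\|e\|\le\delta$, and $\beta\in\Delta_q$ such that the following hold for $y^\delta=Ax^\dagger+e$:

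- **(P)** every minimizer $x^\dagger+h$ of $J_{q\beta}$ has $G(h)>\lambda$;
- **(D)** every minimizer of $J_\beta$ has discrepancy greater than $\tau(\delta)\delta$.

By (P) and (2.1), the discrepancy at $q\beta$ is below $\delta$. So the SDP selects $q\beta$, and $\operatorname{exc}(\delta,\tau(\delta))>\lambda$. The sets $U_m$ are open by Proposition 4(c). It remains to show that they are dense.

*Step 1: the perturbation.* Let $B\in\mathcal A$ have finite rank. In case (i) we may assume that the derivative $\xi^\dagger\neq0$ of $\mathcal R$ at $x^\dagger$ is not in the range of $B^*$. Indeed, if it is, write $B=\sum_i\langle\zeta_i,\cdot\rangle v_i$ with a basis $\zeta_1=\xi^\dagger,\zeta_2,\dots$ of that range, and add to $\zeta_1$ an arbitrarily small element of $Z$ outside the range.

Take $u,u^*$ from Proposition 4(a). Apply Proposition 1 to a sequence with profile $\gamma$. The resulting subsequence satisfies (2.2) and $\limsup_nG(th_n)\le\gamma(t)$. For $T>0$, $\beta\in\Delta_q$ and $n\in\mathbb N$, to be chosen in this order, set
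$$\delta:=\Big(\frac{\theta\beta T}{p}\Big)^{1/p},\qquad A_n:=B+\frac\delta T\langle\xi_n,\cdot\rangle u,\qquad e:=\delta u .$$
For fixed $T$, both $\delta$ and $\sup_n\|A_n-B\|$ tend to zero with $\beta$. We normalize the misfit as

$$\Psi_n(h):=\frac{\|A_nh-e\|^p-\delta^p}{\beta}=\frac{\theta T}p\left(\Big\|\Big(1-\frac{\langle\xi_n,h\rangle}T\Big)u-\frac{Bh}\delta\Big\|^p-1\right). \tag{3.5}$$

In the variable $h=x-x^\dagger$, minimizing $J_\beta$ means minimizing $\Psi_n+G$, and minimizing $J_{q\beta}$ means minimizing $\Psi_n+qG$. Testing with $u^*$, and using $s^p-1\ge p(s-1)$ for $s\ge0$, we get

$$\frac{\|A_nh-e\|}\delta\ge1-\frac{\langle\xi_n,h\rangle}T,\qquad\Psi_n(h)\ge-\theta\langle\xi_n,h\rangle. \tag{3.6}$$

*Step 2: property (P).* Since $Bh_n\to0$, we have for every $\beta$
$$\limsup_{n\to\infty}\big(\Psi_n(th_n)+qG(th_n)\big)\le\frac{\theta T}p\Big(\Big|1-\frac{c't}T\Big|^p-1\Big)+q\gamma(t).$$
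As $T\to\infty$, the right-hand side tends to $-\theta c't+q\gamma(t)$. By (3.4) we can fix $T$, independently of $\beta$, such that it is less than $-(\theta-q)\lambda$. On the other hand, (2.2) and (3.6) give
$$\Psi_n(h)+qG(h)\ge-(\theta-q)G(h)-\theta\varepsilon_n\qquad\text{for all }h.$$
So for each $\beta$ and all sufficiently large $n$, every minimizer of $\Psi_n+qG$ has $G(h)>\lambda$.

*Step 3: property (D).* If $\|A_nh-e\|\le\tau(\delta)\delta$, then $\langle\xi_n,h\rangle\ge-(\tau(\delta)-1)T$ by (3.6). Consequently
$$\Psi_n(h)+G(h)\ge(1-\theta)\langle\xi_n,h\rangle-\varepsilon_n\ge-(\tau(\delta)-1)T-\varepsilon_n .$$
Thus (D) holds for large $n$ if there is a vector $g$ with

$$\limsup_{n\to\infty}\big(\Psi_n(g)+G(g)\big)<-(\tau(\delta)-1)T. \tag{3.7}$$

To find one, note that (2.2) implies $\limsup_n\langle\xi_n,d\rangle\le G'(d)$ for every $d\in X$.

In case (i), $\xi^\dagger$ does not vanish on the null space of $B$, by Step 1. Choose $d$ with $Bd=0$ and $\langle\xi^\dagger,d\rangle=-1$. Then $\langle\xi_n,d\rangle\to-1$, and
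$$\lim_{n\to\infty}\big(\Psi_n(sd)+G(sd)\big)=\frac{\theta T}p\big((1+s/T)^p-1\big)+G(sd)=-(1-\theta)s+o(s)$$
as $s\to+0$. Fix $s$ such that this number is negative. It does not depend on $\beta$. Since $\tau(\delta)\to1$, (3.7) holds with $g=sd$ for all small $\beta$.

In case (ii), choose $d$ with $G'(d)+\theta G'(-d)<0$. Pass to a subsequence with $-\langle\xi_n,d\rangle\to b\le G'(-d)$, and fix any $\beta$. The derivative of the norm at $u$ is $u^*$, and $\langle u^*,Bd\rangle=0$. Hence (3.5) gives
$$\lim_{n\to\infty}\big(\Psi_n(sd)+G(sd)\big)=\big(\theta b+G'(d)\big)s+o(s).$$
This is negative for small $s>0$, which is (3.7) for $\tau\equiv1$.

In both cases, choosing $\beta$ small and then $n$ large produces operators $A_n\in U_m$ arbitrarily close to $B$. $\square$

*Proof of Theorem 1.* Part (a) is Proposition 5. In part (b) we have $q<q_*$ in both cases, so we can fix $\theta\in(q,q_*)$. Take a profile with slope $c>0$. The fraction in (3.4) is positive for small $t$, and (3.2) follows from Propositions 6 and 4(b). If $\gamma(t)=ct$, then the fraction equals $ct$, and we intersect the residual sets for $\lambda=1,2,\dots$. $\square$

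*Remark 2.* Part (a) cannot be obtained through (1.5). Let $A$ be compact and injective with dense range between Hilbert spaces, and let $\mathcal R(x)=\|x\|^2$ and $p=2$. Take $y^\delta=y^\dagger+\delta u_n$, where $u_n\in Y$ are the singular vectors. For each fixed $\beta$, the squared discrepancy tends to
$$\delta^2+\|\beta(\beta I+AA^*)^{-1}y^\dagger\|^2>\delta^2$$
as $n\to\infty$. With $\tau=1$, the ratio $\delta^2/\alpha$ is therefore unbounded at every noise level, although the SDP converges.

We close the section with three examples. The first illustrates the criterion. The other two show that the restriction on $q$ and the linearity of the equation cannot be dropped.

**Example 1.** Powers of the norms of $\ell^r$ and $L^r(0,1)$, $1<r<\infty$, are Fréchet differentiable off the origin, so no margin is needed.

On $\ell^1$, consider the elastic net $\|x\|_1+\|x\|_2^2$ and the unit vectors $e_k$. The sequence $h_n=n^{-1}(e_{n+1}+\dots+e_{2n})$ has profile $\gamma(t)=t$ at every $x^\dagger\ne0$. With $\tau=1$ and $Y=\ell^2$ the SDP blows up for a residual set of operators, on any given grid.

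Uniform convexity does not prevent failure. On $\ell^2$, the penalty
$$\mathcal R(x)=\|x\|_2^2+\big(|x_1|+\|x-x_1e_1\|_2\big)^2$$
is the square of an equivalent uniformly convex norm. At $x^\dagger=e_1$ the unit vectors have profile $2t+2t^2$, so Theorem 1(b)(ii) applies with $q_*=1$.

**Example 2.** On $\ell^1$ let $\mathcal R(x)=\max\{\kappa\|x\|_1,\ \|x\|_1-1+\kappa\}$ with $0<\kappa<1$, and let $\|x^\dagger\|_1=1$. The unit vectors have slope one. Every descent direction satisfies $-G'(d)\le\kappa G'(-d)$, with equality for $d=-x^\dagger$. Hence $q_*=\kappa$.

For $q>\kappa$ the SDP nevertheless converges. Otherwise, take $x_n,z_n$ as in the proof of Proposition 5, so that $\|z_n\|_1<1$ and $\|x_n\|_1\ge1+\varepsilon$. Lemma 1 with $v=z_n$, $\tilde x=z_n+t(x_n-z_n)$ and small $t$ gives
$$q(\|x_n\|_1-1)\le\kappa(\|x_n\|_1-\|z_n\|_1).$$
Thus $(q-\kappa)\varepsilon\le\rho_n$, which contradicts (3.3).

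**Example 3.** Replace $A$ by the quadratic, weakly sequentially continuous map $F(x)=(x_k^2)_k$ on $\ell^2$. Let $\mathcal R(x)=\|x\|_2^2$, $p=2$ and $x^\dagger=e_1$. The minimizers are characterized by $x_k^2=(y_k^\delta-\alpha/2)_+$. For small $\beta\in\Delta_q$ put
$$N=\lceil\beta^{-3/2}\rceil,\qquad y^\delta=e_1+\frac\beta2(e_2+\dots+e_{N+1}),\qquad\delta=\frac\beta2\sqrt N .$$
For $\alpha\le\beta$ the discrepancy is $\frac\alpha2\sqrt{N+1}$. With $\tau=1$ the SDP thus selects $q\beta$ once $N$ is large. As $\beta\to0$ we have $\delta\to0$, while $\mathcal R(x_{q\beta}^\delta)\ge(1-q)N\beta/2\to\infty$.

## 4. Impact on rates and lower bounds for $\ell^1$-regularization

In this section $Y$ is a Hilbert space and $p=2$. Minimizers are characterized by $2A^*(y^\delta-Ax_\alpha^\delta)\in\alpha\,\partial\mathcal R(x_\alpha^\delta)$. Expanding the square gives

$$J_\alpha(x)\ge J_\alpha(x_\alpha^\delta)+\|A(x-x_\alpha^\delta)\|^2\qquad\text{for all }x\in X. \tag{4.1}$$

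In particular, minimizers are unique if $A$ is injective. We first track how the selected parameter depends on $\tau$ under a variational inequality.

**Proposition 7.** *Suppose that $\mathcal R(x^\dagger)-\mathcal R(x)\le\varphi(\|Ax-y^\dagger\|)$ for all $x\in X$, where $\varphi$ is concave and strictly increasing with $\varphi(0)=0$. Put $\Phi(t)=t^2/\varphi(t)$. For $\tau>1$, every parameter selected by the SDP satisfies*

$$\alpha\ge q\,\Phi\big(\sqrt{\tau^2-1}\;\delta\big). \tag{4.2}$$

*Proof.* Let $\beta=\alpha/q$, $\rho=\sqrt{\tau^2-1}\,\delta$ and $d=\|Ax_\beta^\delta-y^\dagger\|$. From (4.1) at $x^\dagger$, (3.1) and concavity we obtain
$$\rho^2+d^2\le\beta\varphi(d)\le\beta\varphi(\rho)\max\{1,d/\rho\}\le\beta\varphi(\rho)\,\frac{\rho^2+d^2}{\rho^2}.\qquad\square$$

For linear $\varphi$ and $\tau\to1$, the bound (4.2) has order $(\tau-1)^{1/2}\delta$. The bound in [1, Proposition 10] and [7], which holds in a more general setting, has order $(\tau-1)^2\delta$. The one for quadratic penalties in [8, (15)] has order $(\tau-1)\delta$. The next theorem shows that the square root cannot be improved for any injective operator on $\ell^1$ satisfying **A3**.

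**Theorem 2.** *Let $X=\ell^1=c_0^*$, $\mathcal R(x)=\|x\|_1$ and $p=2$. Let $A$ be any injective, weak\*-to-weak continuous linear operator into a Hilbert space, and fix any grid $\Delta_q$.*

(a) *For every finitely supported $x^\dagger\ne0$ there are constants $c,C>0$ and numbers $\tau_n\in(1,2]$ with $\tau_n\to1$ such that, for all $0<\delta\le1$,*

$$\operatorname{err}(\delta,\tau)\le\frac{C\delta}{\sqrt{\tau^2-1}}\qquad\text{for }1<\tau\le2, \tag{4.3}$$

$$\operatorname{err}(\delta,\tau)\ge\operatorname{exc}(\delta,\tau)\ge\frac{c\,\delta}{\sqrt{\tau_n^2-1}}\qquad\text{for }1\le\tau\le\tau_n. \tag{4.4}$$

*In particular, $\operatorname{exc}(\delta,1)=\infty$ for all $0<\delta\le1$. For $\nu>0$, the SDP with $\tau(\delta)=1+\delta^\nu$ converges if and only if $\nu<2$.*

(b) *For every function $\tau(\delta)\ge1$ with $\tau(\delta)\to1$, there is a residual set of $x^\dagger\in\ell^1$ for which*
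$$\limsup_{\delta\to0}\operatorname{exc}(\delta,\tau(\delta))=\infty.$$

Here the operator cannot be perturbed, so the unfavourable data must be found from $A$ itself. Let $H$ be the closure of the range of $A$, and put
$$K:=\{w\in H\mid\|A^*w\|_\infty\le1\}.$$
The following proposition, proved in Section 5, provides large source elements which are far from $qK$.

**Proposition 8.** *In the setting of Theorem 2 there is $c_q\in(0,1)$, depending only on $q$, with the following property. For each finitely supported $z\ne0$ there are positive numbers $T_n\to\infty$ such that, for every $n$ and every $T\ge T_n$, some $w\in H$ satisfies*

$$A^*w\in\partial\mathcal R(z),\qquad\|w\|=T,\qquad\operatorname{dist}(w,qK)\ge c_qT_n. \tag{4.5}$$

Such an element forces the penalty to grow within one grid step.

**Lemma 2.** *In the setting of Theorem 2, let $w\in H$ and $A^*w\in\partial\mathcal R(z)$. Put $T=\|w\|$ and $D=\operatorname{dist}(w,qK)$. For $\beta\in\Delta_q$ consider the data $y=Az+\frac\beta2w$, and let $x'$ minimize $J_{q\beta}$. Then*

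$$\frac{\beta D^2}2\le\|x'\|_1-\|z\|_1\le\frac{\beta T^2}{4q},\qquad\|Ax'-y\|^2\le\frac{\beta^2}4(T^2-D^2). \tag{4.6}$$

*If $0<\tau\delta<\beta T/2$, then the SDP stops for these data and selects a minimizer of norm at least $\|x'\|_1$.*

*Proof.* The optimality condition shows that $z$ minimizes $J_\beta$, and that $y-Ax'\in\frac{q\beta}2K$. Hence $\|A(x'-z)\|\ge\beta D/2$, and (4.1) gives
$$J_{q\beta}(z)\ge J_{q\beta}(x')+\frac{\beta^2D^2}4,\qquad J_\beta(x')\ge J_\beta(z)+\frac{\beta^2D^2}4 .$$
Adding these inequalities yields $(1-q)(\|x'\|_1-\|z\|_1)\ge\beta D^2/2$, and so the lower bound in (4.6). The first of them reads
$$\|Ax'-y\|^2+q\beta\big(\|x'\|_1-\|z\|_1\big)\le\frac{\beta^2}4(T^2-D^2),$$
which gives both upper bounds.

The discrepancy equals $\beta T/2$ at $\beta$, and it tends to zero as $\alpha\to+0$ because $y\in H$. By Fact 1(a), the SDP stops at some $\alpha\le q\beta$, and the selected minimizer has norm at least $\|x'\|_1$. $\square$

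*Proof of Theorem 2.* (a) Flemming and Gerth [6, Corollary 11] proved that for such $A$ and finitely supported $x^\dagger$ there is $C_0>0$ with
$$\tfrac12\|x-x^\dagger\|_1\le\|x\|_1-\|x^\dagger\|_1+C_0\|Ax-y^\dagger\|\qquad\text{for all }x\in\ell^1 .$$
Proposition 7 gives $\alpha\ge q\sqrt{\tau^2-1}\,\delta/C_0$. By (2.1) and (3.1) we have $\frac12\|x_\alpha^\delta-x^\dagger\|_1\le\delta^2/\alpha+C_0(\tau+1)\delta$. This proves (4.3).

For the lower bound, take $T_n$ from Proposition 8 applied to $x^\dagger$, and set
$$\kappa:=\frac{\|x^\dagger\|_1}{\|y^\dagger\|},\qquad\tau_n:=\Big(1+\frac{q^2\kappa^2}{T_n^2}\Big)^{1/2}.$$
After discarding finitely many indices we have $\tau_n\le2$, $T_n>\kappa/\|y^\dagger\|$ and $c_q^2T_n^2\ge2\kappa^2$. Given $n$ and $0<\delta\le1$, choose $\beta\in\Delta_q$ with
$$T_n\le2\delta/\beta<T_n/q.$$
Take $w$ from (4.5) with $T^2=\kappa^2+4\delta^2/\beta^2$, and put
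$$s:=\frac{\beta\kappa}{2\|y^\dagger\|}\in(0,1),\qquad z:=(1-s)x^\dagger,\qquad y^\delta:=Az+\frac\beta2w .$$
Then $\partial\mathcal R(z)=\partial\mathcal R(x^\dagger)$. Since $\langle w,y^\dagger\rangle=\|x^\dagger\|_1$, we find
$$\|y^\delta-y^\dagger\|^2=\frac{\beta^2T^2}4-\beta s\|x^\dagger\|_1+s^2\|y^\dagger\|^2=\frac{\beta^2}4(T^2-\kappa^2)=\delta^2 .$$
Moreover, $(\beta T/2)^2=\delta^2+\beta^2\kappa^2/4>\tau_n^2\delta^2$. So Lemma 2 applies for all $1\le\tau\le\tau_n$. As $s\|x^\dagger\|_1=\beta\kappa^2/2$, it gives
$$\operatorname{exc}(\delta,\tau)\ge\frac\beta2\big(c_q^2T_n^2-\kappa^2\big)\ge\frac{qc_q^2}2\,\delta T_n=\frac{q^2c_q^2\kappa}2\cdot\frac\delta{\sqrt{\tau_n^2-1}} .$$
This is (4.4), and $n\to\infty$ gives $\operatorname{exc}(\delta,1)=\infty$.

Now let $\tau(\delta)=1+\delta^\nu$. For $\nu<2$, (4.3) gives an error $\mathcal O(\delta^{1-\nu/2})$. For $\nu\ge2$, (4.4) bounds the excess penalty from below by $c/\sqrt3$ at the noise levels $\delta_n=(\tau_n-1)^{1/\nu}\to0$.

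(b) Let $V_m$ be the set of $x^\dagger\in\ell^1$ for which there are $\delta<1/m$ and $y$ with $\|y-Ax^\dagger\|<\delta$, such that the SDP with threshold $\tau(\delta)\delta$ selects a minimizer of norm greater than $m$. This set is open, because the selection depends only on $y$ and $\delta$. The assertion holds for every non-zero $x^\dagger\in\bigcap_mV_m$, so it suffices to prove that $V_m$ is dense.

Fix a finitely supported $z\ne0$ and $\varepsilon>0$, and put $M=2m/c_q^2$. For each $n$ take $w$ from (4.5) with $T=T_n$, and choose $\beta\in\Delta_q$ with $M<\beta T_n^2\le M/q$. Let $y$ and $x'$ be as in Lemma 2, and put $r_n=\beta T_n/2$. Then $r_n\to0$, and (4.6) gives
$$m<\|x'\|_1\le\|z\|_1+\frac M{4q^2},\qquad\|Ax'-y\|\le\Big(1-\frac{c_q^2}2\Big)r_n .$$
Hence there is $\lambda\in(0,1)$, independent of $n$, with $\lambda\|x'-z\|_1<\varepsilon$. The point $x^\dagger:=z+\lambda(x'-z)$ satisfies
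$$\|Ax^\dagger-y\|\le\Big(1-\frac{\lambda c_q^2}2\Big)r_n<\delta_n:=\Big(1-\frac{\lambda c_q^2}4\Big)r_n .$$
The ratio $r_n/\delta_n$ is a constant greater than one. For large $n$ we therefore have $\delta_n<1/m$ and $\tau(\delta_n)\delta_n<r_n$. Lemma 2 shows that $x^\dagger\in V_m$, and $\|x^\dagger-z\|_1<\varepsilon$. $\square$

## 5. Proofs of Propositions 1–4 and 8

*Proof of Proposition 1.* We have $j\gamma(1/j)\ge c$ for all $j\in\mathbb N$. Passing to a subsequence, we may therefore assume that $nG(h_n/n)\ge c-1/n$. By **A2**, $G$ is the supremum of its weak\* continuous affine minorants. So there are $\xi_n\in Z$ with

$$G(h)\ge G(h_n/n)+\langle\xi_n,h-h_n/n\rangle-n^{-2}\qquad\text{for all }h\in X. \tag{5.1}$$

Taking $h=0$ gives $\langle\xi_n,h_n\rangle\ge c-2/n$. Since $\|h_n/n\|\to0$ and $G$ is bounded near zero, (5.1) also shows that $\{\xi_n\}$ is bounded. Thus the inequality in (2.2) holds with
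$$\varepsilon_n=|G(h_n/n)|+|\langle\xi_n,h_n\rangle|/n+n^{-2}\to0.$$
Along a further subsequence, $\langle\xi_n,h_n\rangle$ converges. $\square$

*Proof of Proposition 2.* Let $\xi^\dagger$ be the Gâteaux derivative. If it is a Fréchet derivative and belongs to $Z$, then every profile is $o(t)$, because weak\* null sequences are bounded.

Conversely, assume asymptotic smoothness. For a weak\* null sequence we have $\pm\langle\xi^\dagger,h_n\rangle\le G(\pm th_n)/t$, and so $\langle\xi^\dagger,h_n\rangle\to0$. Since $Z$ is separable, a weak\* sequentially continuous linear functional on $X$ belongs to $Z$.

Suppose that $\xi^\dagger$ is not a Fréchet derivative. Then there are $\varepsilon>0$, $t_n\to+0$ and unit vectors $k_n$ with $G(t_nk_n)/t_n\ge\langle\xi^\dagger,k_n\rangle+\varepsilon$. We may assume that $k_n$ converges weak\* to some $k$. For each $t>0$, convexity gives
$$\langle\xi^\dagger,k\rangle+\varepsilon\le\limsup_{n\to\infty}\frac{G(tk_n)}t\le\frac{G(2tk)}{2t}+\limsup_{n\to\infty}\frac{G(2t(k_n-k))}{2t}.$$
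As $t\to+0$ the right-hand side tends to $\langle\xi^\dagger,k\rangle$, a contradiction. $\square$

*Proof of Proposition 3.* At $x\ne0$, the profiles for the exponents $r$ and $1$ are related by $\gamma_r(t)=(\|x\|+\gamma_1(t))^r-\|x\|^r$. By this and homogeneity it suffices to treat $r=1$ and $\|x\|=1$.

Suppose that some weakly null sequence has positive slope at $x$. Proposition 1 gives $\|x+h\|\ge1+\langle\xi_n,h\rangle-\varepsilon_n$ for all $h$. Hence $\|\xi_n\|\le1$ and $\langle\xi_n,x\rangle\to1$. A subsequence of $\{\xi_n\}$ converges weakly to a functional of norm one, and $\|\xi_n\|\to1$. It cannot converge in norm, because $\langle\xi_n,h_n\rangle\to c'>0$. So $X^*$ lacks the Kadec–Klee property.

Conversely, suppose that unit functionals $\xi_n$ converge weakly to a unit functional $\xi$, with $\|\xi_n-\xi\|>c>0$. Choose unit vectors $x$ and $k_n$ with $\langle\xi,x\rangle=1$ and $\langle\xi_n-\xi,k_n\rangle\ge c$. Along a subsequence, $k_n$ converges weakly to some $k$. For $h_n=k_n-k$ we obtain
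$$\|x+th_n\|\ge\langle\xi_n,x+th_n\rangle\ge1+ct-o(1).$$
So $\{h_n\}$ has slope at least $c$ at $x$. $\square$

*Proof of Proposition 4.* (a) The range of $B$ is a proper finite-dimensional subspace, so some unit vector $u$ has distance one from it. The Hahn–Banach theorem provides $u^*$.

(b) Let $\{\zeta_i\}$ be dense in $Z$. The sets
$$\{A\in\mathcal A\mid\|A^*\eta-\zeta_i\|<1/m\text{ for some }\eta\in Y^*\},\qquad i,m\in\mathbb N,$$
are open. They are dense, because for finite rank $B$ and any $\sigma>0$ the operator $A=B+\sigma\langle\zeta_i,\cdot\rangle u$ satisfies $A^*(u^*/\sigma)=\zeta_i$. If $A$ belongs to all these sets, then the range of $A^*$ is dense in $Z$, and $A$ is injective.

(c) Let $A_j\to A$, and let $h_j$ be minimizers for $A_j$. Since $G(h_j)\le\|e\|^p/\alpha$, a subsequence converges weak\* to some $h$. Along it, $A_jh_j\to Ah$ in norm and $G(h)\le\liminf_jG(h_j)$. Passing to the limit in the minimizing inequality shows that $h$ is a minimizer for $A$. If $\|A_jh_j-e\|\le b$ for all $j$, or $G(h_j)\le b$ for all $j$, then $h$ satisfies the corresponding bound. So the complements of both sets are closed. $\square$

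*Proof of Proposition 8.* Put $|w|:=\|A^*w\|_\infty$. This is a norm on $H$ with unit ball $K$, and $|w|\le\|A\|\,\|w\|$. The subspace $A^*H=A^*Y$ of $c_0$ is dense, because its annihilator in $\ell^1$ is the null space of $A$. Let
$$\theta:=q^{1/3},\qquad\eta:=(1-\sqrt\theta)^2/8.$$

*Step 1: there are $v_n\in K$ with $\|v_n\|\to\infty$ and $\operatorname{dist}(v_n,\theta K)>\eta\|v_n\|$.* We use a contraction argument of a kind familiar from real interpolation. If the claim fails, there is $T_0$ such that $\operatorname{dist}(w,\theta K)\le\eta\|w\|$ whenever $|w|=1$ and $\|w\|\ge T_0$.

Put $N(w):=(|w|\,\|w\|)^{1/2}$. Fix $f=Ax$, and let
$$M:=\sup_{w\in H\setminus\{0\}}\frac{|\langle f,w\rangle|}{N(w)}.$$
This is finite, since $|\langle f,w\rangle|\le\|x\|_1|w|\le\|x\|_1\|A\|^{1/2}N(w)$.

Consider $w$ with $|w|=1$. If $\|w\|<T_0$, then $|\langle f,w\rangle|\le\sqrt{T_0}\,\|f\|N(w)$. Otherwise write $w=a+b$, where $a$ is the metric projection of $w$ onto the closed convex set $\theta K$, which contains zero. Then
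$$|a|\le\theta,\qquad\|a\|\le\|w\|,\qquad|b|\le2,\qquad\|b\|\le\eta\|w\|,$$
and therefore
$$|\langle f,w\rangle|\le M\big(N(a)+N(b)\big)\le M\big(\sqrt\theta+\sqrt{2\eta}\big)N(w)=\frac{1+\sqrt\theta}2\,MN(w).$$
Taking the supremum gives $M\le\max\{\sqrt{T_0}\,\|f\|,\ \frac{1+\sqrt\theta}2M\}$, so $M\le\sqrt{T_0}\,\|f\|$.

The vectors $f$ are dense in $H$. It follows that $\|w\|\le\sqrt{T_0}\,N(w)$, that is, $\|w\|\le T_0|w|$, for all $w\in H$. Then $A^*:H\to c_0$ is bounded below and has dense range, so it is an isomorphism. This is impossible because $c_0$ is not reflexive.

*Step 2: correction on the support $I$ of $z$.* Let $\mu=(1-\theta)/2$. There is a linear map $L:\mathbb R^I\to H$ with
$$(A^*La)_k=a_k\quad(k\in I),\qquad|(A^*La)_k|\le\mu\|a\|_\infty\quad(k\notin I).$$
This observation is due to Flemming and Gerth [6, Proposition 9]. For completeness, density gives for each $\varepsilon\in(0,1)$ a linear map $L_0$ with $\|A^*L_0a-a\|_\infty\le\varepsilon\|a\|_\infty$, where $a$ is extended by zero. The map $Pa=(A^*L_0a)|_I$ is invertible with $\|P^{-1}\|\le(1-\varepsilon)^{-1}$. So $L=L_0P^{-1}$ works once $\varepsilon/(1-\varepsilon)\le\mu$.

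Define
$$a_n:=\big(\operatorname{sgn}z_k-\theta(A^*v_n)_k\big)_{k\in I},\qquad w_n:=\theta v_n+La_n,\qquad T_n:=\|w_n\|.$$
We have $\|a_n\|_\infty\le2$. Thus $A^*w_n$ equals $\operatorname{sgn}z$ on $I$ and is bounded in modulus by $\theta+2\mu=1$ elsewhere. This means that $A^*w_n\in\partial\mathcal R(z)$. The vectors $La_n$ are bounded. Hence $T_n\to\infty$ and, after discarding finitely many indices, Step 1 gives

$$\operatorname{dist}(w_n,\theta^2K)\ge\theta\eta\|v_n\|-\|La_n\|\ge\frac\eta2T_n. \tag{5.2}$$

*Step 3: adjustment of the norm.* Since $q<\theta^2$, there is $t_0\in(0,\frac12)$ with $(q+t_0)/(1-t_0)\le\theta^2$. Given $T\ge T_n$, choose $j$ so large that $\|(1-t_0)w_n+t_0w_j\|\ge T$. By continuity, $w=(1-t)w_n+tw_j$ has norm $T$ for some $t\in[0,t_0]$. Convexity of the subdifferential gives $A^*w\in\partial\mathcal R(z)$.

For $a\in qK$, the vector $(a-tw_j)/(1-t)$ belongs to $\theta^2K$. By (5.2),
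$$\|w-a\|=(1-t)\Big\|w_n-\frac{a-tw_j}{1-t}\Big\|\ge\frac\eta4T_n .$$
This proves (4.5) with $c_q=\eta/4$. $\square$

## Conclusion

At $\tau=1$ the continuous and the sequential discrepancy principle behave differently, even for linear equations with convex penalties. Under Assumption 1, rounding the parameter down to a grid preserves convergence for all operators and grids exactly when the penalty is asymptotically smooth at the solution. Convergence can then hold although $\delta^p/\alpha$ is unbounded.

For $\ell^1$-regularization in the setting of Theorem 2, a margin is needed for every operator. At non-zero sparse solutions its critical size is $\tau-1\asymp\delta^2$, and no vanishing margin serves all solutions. These lower bounds concern the worst case over the noise. They make no assertion about particular random noise models.
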